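\documentclass[12pt]{article}

\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{question}{Question}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\tc}[1]{\ensuremath{\mathrm{TC}^{#1}}}
\newcommand{\nc}[1]{\ensuremath{\mathrm{NC}^{#1}}}
\newcommand{\ac}[1]{\ensuremath{\mathrm{AC}^{#1}}}
\DeclareMathOperator{\aut}{Aut}
\DeclareMathOperator{\alt}{Alt}
\DeclareMathOperator{\sym}{Sym}
\newcommand{\B}{\mathcal{B}}

\title{From Invariants to Canonization in Parallel\\ with $O(n\log n)$ Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\sloppy
\maketitle

\begin{abstract}
A \emph{complete invariant} identifies a graph up to isomorphism, and a
\emph{canonical labeling} numbers its vertices so that isomorphic graphs
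become equal. Gurevich obtains the latter from the former by evaluating the
invariant quadratically many times in $n$ consecutive rounds. K\"obler and
Verbitsky give parallel reductions for hereditary classes with constant-size
separators and for classes of bounded rigidity index. We show that for every
class of graphs, given a complete invariant for the vertex colorings of its
members, $O(n\log n)$ evaluations suffice. They are made deterministically in
$O(\log n)$ rounds, with only \tc0 computations between the rounds. Thus such
an invariant in \tc k gives a canonical labeling in \tc{k+1} that uses
$O(n\log n)$ copies of the circuit for the invariant. We also prove lower
bounds for deterministic reductions that, like ours, see their input only
through the invariant. They need $(1-o(1))n$ evaluations. If they work for
arbitrary finite structures, as ours does, and make polynomially many
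evaluations, then they need $\Omega(\log n)$ rounds.
\end{abstract}

\section{Introduction}

A function $f$ is a \emph{complete invariant} for a class of graphs if it takes
equal values on two members of the class precisely when they are isomorphic. A
\emph{canonical labeling} numbers the vertices of each member $G$ by a
bijection $\sigma:V(G)\to\{1,\ldots,n\}$ in such a way that the renumbered
graph $G^\sigma$ depends only on the isomorphism type of $G$. A canonical
labeling gives a complete invariant, and it also gives explicit isomorphisms.

Gurevich \cite{Gur97} showed that the converse passage is possible in
polynomial time. One marks the vertices one after another, each time trying
all unmarked vertices and keeping one that minimizes the invariant of the
marked graph. This takes $n$ rounds and about $n^2/2$ evaluations of the
invariant, which we call \emph{queries}.

K\"obler and Verbitsky \cite{KV08} asked whether the passage is possible in
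\nc{}. Let $C^*$ be the class of all vertex colorings of the graphs in a class
$C$, and let $k\ge1$. They proved that an invariant for $C^*$ in \ac k or
\tc k gives a canonical labeling for $C$ in \ac{k+1} or \tc{k+1}, provided that
$C$ is hereditary and its members have separators of a constant size $r$
\cite[Theorem 3.1]{KV08}. They also proved that an \ac k invariant gives an
\ac k labeling if every graph in $C$ becomes rigid after marking $r$ suitable
vertices \cite[Theorem 4.1]{KV08}. Combined with the parallel Weisfeiler-Lehman
algorithm of \cite{GV06}, the first theorem canonizes graphs of bounded
treewidth in \tc2. This application was later improved to \ac1 by Wagner
\cite{Wag11} and to logarithmic space by Elberfeld and Schweitzer \cite{ES17}.
Levet, Rombach and Sieger \cite{LRS24} carried the method of \cite{KV08} over to
graphs of bounded rank-width, again with the bound \tc2.

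The reductions in \cite{KV08,LRS24} depend on the structure of the class. They
also enumerate all tuples of vertices of a certain length, so that the exponent
in their cost grows with the parameter of the class. This suggests a more
demanding form of the question.

\begin{question}\label{que}
Is there a single reduction from canonical labeling to a complete invariant for
$C^*$ that works for every class $C$, needs few rounds, and at the same time
makes only a nearly linear number of queries?
\end{question}

Our main result (Theorem \ref{thm:main}) is a deterministic reduction with
$O(\log n)$ rounds of $O(n)$ queries each. Even as a sequential algorithm, it
saves a factor of order $n/\log n$ in the number of queries over Gurevich's
reduction. As a parallel algorithm, it attains the depth bound of
\cite[Theorem 3.1]{KV08} without heredity or separators
(Corollary \ref{cor:depth}). The number of rounds is in fact $O(1+\log s)$,
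where $s$ is the size of the largest orbit of the automorphism group. This
yields an extension of \cite[Theorem 4.1]{KV08} as well
(Corollary \ref{cor:rig}). The proof uses one consequence of the classification
of finite simple groups, stated in Section \ref{s:prel}, and is otherwise
elementary.

The reduction is \emph{oblivious}: it never looks at the edges of the input.
It therefore applies to arbitrary finite structures. For deterministic oblivious
reductions we prove two lower bounds.
\begin{itemize}
\item They need $(1-o(1))n$ queries, already on graphs
(Theorem \ref{thm:queries}).
\item With polynomially many queries they need $\Omega(\log n)$ rounds on some
structures (Theorem \ref{thm:rounds}). These structures are not graphs.
\end{itemize}
In this model, then, our number of rounds is optimal up to a constant factor
and our number of queries is optimal up to a logarithmic factor.

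Several ingredients come from elsewhere. Testing in parallel what each item of
a list adds to the preceding items is the usual way of finding a basis in
\nc{} \cite{BGH82}. Trees of blocks are a basic tool in parallel algorithms for
permutation groups given by generators \cite{BLS87}. The alternative between
shrinking a dominant orbit and partitioning it into blocks is modeled on Babai's
isomorphism test \cite{Bab16}. Jordan sets are classical
\cite[Section 7.4]{DM96}, and Lemmas \ref{lem:orbit}--\ref{lem:giant} are
variants of standard facts about them, proved here in the form we need. The
bound on rounds uses a group built like the Barnes-Wall lattices \cite{BW59}
and a round-by-round argument in the style of \cite{KUW88}.

Section \ref{s:prel} fixes notation. Section \ref{s:main} presents the
reduction and Section \ref{s:lower} the lower bounds. We close with open
problems in Section \ref{s:concl}.

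\section{Preliminaries}\label{s:prel}

Logarithms are binary. The circuit classes \nc k, \ac k and \tc k are
DLOGTIME-uniform. We use that $\tc0\subseteq\nc1\subseteq\ac1$ and that
counting, sorting and prefix sums can be computed in \tc0.

A \emph{colored graph} has vertex set $V=\{1,\ldots,n\}$ and a color from
$\{1,\ldots,n\}$ on each vertex. Isomorphisms preserve colors. For a class $C$
closed under isomorphism, $C^*$ consists of all colored graphs whose underlying
graph is in $C$. Complete invariants take strings as values. A \emph{round} is
a batch of queries asked simultaneously.

It is convenient to allow strings of polynomial length as colors. A complete
invariant $f$ for $C^*$ extends to such colorings: replace each color by its
rank among the colors that occur, apply $f$, and attach the sorted list of these
colors. This costs one query and a \tc0 computation. It also covers the colored
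graphs of \cite{KV08}, where a vertex may carry several colors.

For a colored graph $G$ and a sequence $S=(S_1,\ldots,S_j)$ of vertex sets, let
$(G;S)$ be obtained by appending to the color of each vertex the $j$ bits that
record its membership in these sets. The group $\aut(G;S)$ consists of the
automorphisms of $G$ that map every $S_i$ onto itself. Two vertex sets $A,A'$
lie in one orbit of this group if and only if $f(G;S,A)=f(G;S,A')$. Hence
\emph{the orbits of $\aut(G;S)$ on an invariant collection of $a$ vertex sets
can be found in one round of $a$ queries.}

Group actions need not be faithful. If $\Gamma$ acts on $\Delta$ and $Z$ is a
set or a sequence of points of $\Delta$, then $\Gamma_{(Z)}$ is the subgroup
fixing each point of $Z$. In a transitive action, the classes of an invariant
partition have equal sizes, and the orbits of a normal subgroup form an
invariant partition. The following result depends on the classification of
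finite simple groups; see \cite{Cam81} or \cite[Section 7.3]{DM96}.

\bigskip\noindent
{\bf The 6-Transitivity Theorem.} {\it Every 6-transitive permutation group on
a finite set contains the alternating group of this set.}

\section{Few queries in few rounds}\label{s:main}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
There is a deterministic algorithm that, for any class of graphs $C$ and any
complete invariant $f$ for $C^*$, computes a canonical labeling for $C^*$ using
queries to $f$. If the input has $n$ vertices and the vertex orbits of its
automorphism group have size at most $s$, then the algorithm makes
$O(1+\log s)$ rounds of $O(n)$ queries each. The constants are absolute, all
queries are colorings of the input graph, and the computations before, between
and after the rounds are in \tc0.
\end{theorem}

The proof takes up Sections \ref{ss:generic}--\ref{ss:analysis}. Since
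$s\le n$, composing the circuits for the rounds gives the following.

\begin{corollary}\label{cor:depth}
Let $C$ be any class of graphs. Suppose that $C^*$ has a complete invariant $f$
in \nc k or \ac k with $k\ge1$, or in \tc k with $k\ge0$. Then $C^*$ has a
canonical labeling in \nc{k+1}, \ac{k+1} or \tc{k+1}, respectively, whose
circuits contain $O(n\log n)$ copies of the circuit for $f$.
\end{corollary}

The case $s=1$ of the next corollary contains \cite[Theorem 4.1]{KV08}.

\begin{corollary}\label{cor:rig}
Let $r$ and $s$ be constants. Suppose that every graph in $C$ has a sequence of
$r$ vertices whose pointwise stabilizer has only orbits of size at most $s$. If
$C^*$ has a complete invariant in one of the classes of
Corollary \ref{cor:depth}, then it has a canonical labeling in the same class.
\end{corollary}

\begin{proof}
One round of $O(n^{r+1})$ queries finds all such sequences $v$ for the colored
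input $G$, together with the values $f(G;v)$. Choose $v$ with the least value.
Isomorphic inputs lead to isomorphic graphs $(G;v)$, and
Theorem \ref{thm:main} labels these in constantly many rounds.
\end{proof}

\subsection{Generic sequences}\label{ss:generic}

In this subsection a finite group $\Gamma$ acts transitively on a set $\Delta$
of $a\ge2$ points, and $N$ is a normal subgroup of $\Gamma$. A subset of
$\Delta$ is \emph{large} if it has more than $a/2$ points. A \emph{Jordan set}
is a large set $J$ such that $N_{(\Delta\setminus J)}$ is transitive on $J$.

Let $x=(x_1,\ldots,x_t)$ be a sequence of points, possibly empty. For $j\le t$
we denote by $J_j$ the large orbit of $\Gamma_{(x_1,\ldots,x_j)}$, if there is
one. Thus $\Delta=J_0\supseteq J_1\supseteq\cdots$, and $J_j$ avoids
$x_1,\ldots,x_j$ because it has at least two points. We call $x$
\emph{generic} if for every $j<t$ the set $J_j$ exists, is a Jordan set, and
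contains $x_{j+1}$. A generic sequence is \emph{extendable} if $J_t$ also exists
and is a Jordan set. Otherwise it is \emph{terminal}.

\begin{lemma}\label{lem:orbit}
The generic sequences of a given length, if there are any, form a single orbit
of $N$.
\end{lemma}

\begin{proof}
As $N$ is normal, $\Gamma$ maps generic sequences to generic sequences. If two
of them agree in the first $j$ places, they have the same $J_j$. An element of
$N_{(\Delta\setminus J_j)}$ then makes them agree in the first $j+1$ places.
\end{proof}

\begin{lemma}\label{lem:blocks}
Let $(x_1,\ldots,x_t)$ be generic and extendable, let $j<t$, and put
$H=\Gamma_{(x_1,\ldots,x_j)}$. For $y\in J_j$, let $B(y)$ be the complement in
$J_j$ of the large orbit of $H_{(y)}$.
\begin{enumerate}
\item The sets $B(y)$ form an $H$-invariant partition $\B_j$ of $J_j$. One class
is $J_j\setminus J_{j+1}$, and so the class size
$k_j=|J_j|-|J_{j+1}|$ is less than $a/2$.
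\item Every $H$-invariant partition of $J_j$ with at least two classes refines
$\B_j$.
\end{enumerate}
\end{lemma}

\begin{proof}
The groups $H_{(y)}$ with $y\in J_j$ are conjugate in $H$. So each has a large
orbit of size $|J_{j+1}|$ inside $J_j\setminus\{y\}$. Let
$z\in B(x_{j+1})=J_j\setminus J_{j+1}$. Then $H_{(z)}$ contains
$N_{(\Delta\setminus J_{j+1})}$, which is transitive on $J_{j+1}$. The large
orbit of $H_{(z)}$ is therefore $J_{j+1}$, that is, $B(z)=B(x_{j+1})$. Applying
$H$, we see that $z\in B(y)$ always implies $B(z)=B(y)$. Together with
$y\in B(y)$ this proves the first part.

In the second part, the class containing $y$ is $H_{(y)}$-invariant and has at
most $a/2$ points. Hence it is disjoint from the large orbit of $H_{(y)}$ and
lies in $B(y)$.
\end{proof}

The set $J_{j+1}$ is a union of classes of $\B_j$, and of at least two of them
since $|J_{j+1}|>k_j$. If $j+1<t$, these classes refine $\B_{j+1}$ by the second
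part. It follows that $k_0\le k_1\le\cdots\le k_{t-1}$ and that each of
$J_0,\ldots,J_t$ is a union of classes of $\B_0$.

We say that we are in the \emph{expanding case} if there is an extendable
generic sequence of length 5 with $k_4>k_0$. In this case the \emph{good}
sequences are the generic sequences of length 5. Otherwise the good sequences
are the terminal ones. By Lemma \ref{lem:orbit}, whether a generic sequence is
terminal depends only on its length, and the numbers $k_j$ do not depend on the
sequence. Thus in either case \emph{the good sequences form a single orbit
of $N$}.

A terminal sequence may be long, and we cannot afford to build it point by
point. The next lemma provides a shortcut.

\begin{lemma}\label{lem:giant}
Suppose that there is an extendable generic sequence of length 5 with
$k_4=k_0$. Call the classes of $\B_0$ blocks, and let $m$ be their number. Then
$m\ge11$. If a set of points $Z$ meets at most $m-5$ blocks, then the union of
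the remaining blocks is an orbit of $\Gamma_{(Z)}$. Any $\lceil m/2\rceil$
points from distinct blocks form a good sequence, whose stabilizer has no large
orbit.
\end{lemma}

\begin{proof}
For $j\le5$, the Jordan set $J_j$ is the complement of $j$ blocks. Hence
$m-5>m/2$, which gives $m\ge11$, and $N$ is 6-transitive on the blocks. By the
6-Transitivity Theorem, $N$ induces at least $\alt(\B_0)$ on them. For a set $S$
of blocks, let $K_S$ consist of the elements of $N$ that fix every point of
every block in $S$. We first show:
\begin{equation}\label{eq:alt}
\text{if $|S|\le m-5$, then $K_S$ induces at least $\alt(\B_0\setminus S)$.}
\end{equation}
We know this for $S=\emptyset$. For a single block $B$, the group $K_{\{B\}}$ is
normal in the setwise stabilizer of $B$ in $N$. It is transitive on the other
blocks because $J_1$ is a Jordan set. So it induces a nontrivial normal subgroup
of the alternating or symmetric group of degree $m-1$, and
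\eqref{eq:alt} holds. For larger $S$, let $L$ be the subgroup of $N$ that maps
each block of $S$ onto itself. For $B\in S$, the group $K_{\{B\}}\cap L$ is
normal in $L$ and induces at least $\alt(\B_0\setminus S)$. If two normal
subgroups of $L$ have this property, then so does their intersection. Indeed, it
contains their commutator, and alternating groups of degree at least 5 are
perfect. Intersecting over all $B\in S$ proves \eqref{eq:alt}.

Next we show that, for $|S|\le m-5$, the group $K_S$ is transitive on the
\emph{points} of the remaining blocks. By \eqref{eq:alt}, some $h\in N$ fixes all
points outside five blocks and moves some point to a different block. Let $y,z$
lie in distinct blocks $B,B'\notin S$. The pairs of points from distinct blocks
are the generic sequences of length 2. By Lemma \ref{lem:orbit}, we may
conjugate $h$ in $N$ so that it maps $y$ to $z$. Its five blocks now include $B$
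and $B'$. By \eqref{eq:alt}, conjugating further by an element of
$K_{\{B,B'\}}$ moves the other three outside $S$. The resulting element lies in
$K_S$ and still maps $y$ to $z$. Two points of one block are connected through
a point of another block, and transitivity follows.

If $S$ is the set of blocks met by $Z$, then $\Gamma_{(Z)}$ contains $K_S$ and
maps each block of $S$ onto itself. This proves the assertion about $Z$. For
$|S|<m/2$ the orbit in question is a Jordan set, and for
$|S|=\lceil m/2\rceil$ no orbit is large. Hence $\lceil m/2\rceil$ points from
distinct blocks form a terminal sequence. It is good since we are not in the
expanding case.
\end{proof}

\begin{lemma}\label{lem:find}
Let $\Gamma=\aut(G)$, let $\Delta$ be a given orbit of $\Gamma$ consisting of
$a\ge2$ vertex sets, and let $N=\aut(G;S)$ be normal in $\Gamma$ for a given
sequence $S$. With $O(a)$ queries in $O(1)$ rounds one can find a good sequence
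$x$ and, if $\Gamma_{(x)}$ has a large orbit $D$, also $D$ and the orbits of
$N_{(\Delta\setminus D)}$ on it.
\end{lemma}

\begin{proof}
For a given sequence, two rounds of $a$ queries find the large orbit $J$ of its
stabilizer, if any, and the orbits of $N_{(\Delta\setminus J)}$. Starting from
the empty sequence, extend a generic sequence until it is terminal or has
length 5. We are done if it is terminal or if $k_4>k_0$.

Otherwise Lemma \ref{lem:giant} applies, and we know $m=a/k_0$. List the points
of $J_1$ as $p_1,p_2,\ldots$; they are the points outside the block of $x_1$.
Call $p_i$ \emph{new} if it lies in the orbit of $x_1$ under
$\Gamma_{(p_1,\ldots,p_{i-1})}$. This takes two queries for each $i$, all in one
round. As long as $p_1,\ldots,p_{i-1}$ meet fewer than $\lceil m/2\rceil$ blocks,
Lemma \ref{lem:giant} shows that $p_i$ is new exactly when its block has not been
met before. So the first $\lceil m/2\rceil$ new points form a good sequence, and
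there is no large orbit to report.
\end{proof}

In the expanding case a good sequence creates a new invariant partition, which
may be too expensive to compute. To record this progress we use the following
quantity. Let a group $H$ act transitively on a set $F$. Take a longest chain
$\Pi_0,\ldots,\Pi_\ell$ of invariant partitions, each strictly refining the
next. It leads from the partition into singletons to the partition with one
class. The \emph{defect} of the action is
\[
\delta(H,F)=|F|/2^\ell .
\]
If a class of $\Pi_j$ consists of $i_j\ge2$ classes of $\Pi_{j-1}$, then
$\delta(H,F)=\prod_j(i_j/2)$. In particular, $1\le\delta(H,F)\le|F|$.

\begin{lemma}\label{lem:defect}\hfill
\begin{enumerate}
\item If $F'\subseteq F$ is an orbit of a subgroup $H'$ of $H$, then
$\delta(H',F')\le\delta(H,F)$.
\item If $F'$ is the set of orbits on $F$ of a normal subgroup $K$ of $H$, then
$\delta(H,F')\le\delta(H,F)$.
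\item In the expanding case, every good sequence $x$ satisfies
$\delta(\Gamma_{(x)},J_5)\le\delta(\Gamma,\Delta)/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take a longest chain on $F$. For the first part, restrict it to $F'$. For the
second, replace each class by the set of $K$-orbits it meets. Two classes of
$\Pi_j$ that meet a common $K$-orbit are $K$-images of each other and so meet the
same orbits. Hence this gives an invariant partition of $F'$. In both parts we
obtain a chain on $F'$ from the singletons to one class, possibly with
repetitions, whose indices satisfy $i'_j\le i_j$. The new defect is therefore at
most $\prod_{j:\,i'_j\ge2}(i'_j/2)\le\prod_j(i_j/2)$.

For the third part, take a longest chain $\Pi_0,\ldots,\Pi_\ell$ on $\Delta$. By
Lemma \ref{lem:blocks}, $\Pi_{\ell-1}$ refines $\B_0$, and $J_5$ is a union of
classes of $\B_0$. Thus restricting $\Pi_0,\ldots,\Pi_{\ell-1}$ to $J_5$ preserves
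their class sizes, which are at most $k_0$. Since $k_0<k_4<|J_5|$, we may
continue this chain with the restriction of $\B_4$ and then with the one-class
partition. The result is a $\Gamma_{(x)}$-invariant chain with $\ell+1$ steps on
fewer than $a$ points.
\end{proof}

\subsection{The algorithm}\label{ss:alg}

Assume $n\ge2$. A \emph{hierarchy} is a collection of nonempty subsets of $V$,
called \emph{nodes}, that contains $V$ and all singletons and in which any two
nodes are nested or disjoint. Under inclusion it is a rooted tree with fewer than
$2n$ nodes. A \emph{state} of the algorithm consists of a colored graph $G$, a
hierarchy, and a positive number $\mu(A)$ for every node $A$. The hierarchy and
the function $\mu$ are invariant under $\Gamma=\aut(G)$. Initially $G$ is the
input, the nodes are $V$ and the singletons, and $\mu$ equals $n$ everywhere.

A node is \emph{fixed} if $\Gamma$ maps it onto itself. A \emph{family} is an
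orbit of the setwise stabilizer of a node on the children of this node. A
\emph{piece} is a family with at least two members and a fixed parent; it is
thus an orbit of $\Gamma$. A node that contains a fixed node is itself fixed,
because its images meet it and have the same size. So no member of a piece
contains the parent of another piece. Consequently \emph{the members of all
pieces are pairwise disjoint}.

A family has three parameters: the number $a$ of its members, the number $w$ of
vertices in each member, and the common value $\mu$ on its members. It is
\emph{narrow} if $a\le w$, and \emph{wide} otherwise. On a narrow piece we can
afford $a^2$ queries, since it covers $aw\ge a^2$ vertices. The \emph{weight} of
a family is $a^2\rho(a,w,\mu)$, where
\[
\rho(a,w,\mu)=
\begin{cases}
1&\text{if }a\le w,\\[2pt]
\dfrac aw\,\min(\mu,a)&\text{if }a>w.
\end{cases}
\]

Suppose that a subset of a piece is partitioned into at least two classes, each
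with at least two members. To \emph{insert} this partition means to add the
union of each class to the hierarchy. The new node becomes the parent of the
members of its class, and it receives their value of $\mu$.

The algorithm repeats the following \emph{phase} while there are pieces.

\medskip\noindent
{\it Step 1.} Query $(G;A)$ for all nodes $A$ and find the pieces. List them as
$\Delta_1,\ldots,\Delta_p$ in order of nondecreasing weight. Break ties by the
value $f(G;A)$ for a member $A$. This value is the same for all members of a
piece and differs between pieces.

\medskip\noindent
{\it Step 2.} Let $N_i$ be the subgroup of $\Gamma$ that maps every member of
$\Delta_1,\ldots,\Delta_{i-1}$ onto itself. It is normal in $\Gamma$. For all $i$
in parallel, apply Lemma \ref{lem:find} to $\Delta_i$ and $N_i$, and let $x^i$ be
the good sequence found.

\medskip\noindent
{\it Step 3.} For all $i$ in parallel, write $\Delta,N,x$ for
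$\Delta_i,N_i,x^i$, and let $a,w,\mu$ be the parameters of $\Delta$. If
$\Gamma_{(x)}$ has no large orbit on $\Delta$, do nothing. Otherwise let $D$ be
this orbit and put $K=N_{(\Delta\setminus D)}$, a normal subgroup of
$\Gamma_{(x)}$. Note that $K$ is transitive on $D$ exactly in the expanding case,
where $D=J_5$.
\begin{enumerate}
\item[(a)] If $K$ acts trivially on $D$, do nothing.
\item[(b)] If $K$ is neither trivial nor transitive on $D$, insert the partition
of $D$ into $K$-orbits.
\item[(c)] If $K$ is transitive on $D$ and $\Delta$ is narrow, compute $\B_4$ from
its definition in one round of at most $a^2$ queries, and insert its restriction
to $D$. This restriction has at least two classes, each of size $k_4\ge2$.
\item[(d)] If $K$ is transitive on $D$ and $\Delta$ is wide, change the value of
$\mu$ on the members of $D$ to $\min(\mu,a)/2$.
\end{enumerate}

\noindent
{\it Step 4.} Replace $G$ by $(G;x^1,\ldots,x^p)$.

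\medskip
The changes made to $\Delta_i$ in Step 3 are invariant under $\Gamma_{(x^i)}$,
which contains the new automorphism group. Hence the result is again a state.
When no piece is left, all nodes are fixed, by induction from the root. The
values $f(G;\{v\})$ for $v\in V$ are then distinct, and the algorithm numbers
the vertices in the order of these values.

\subsection{Correctness and running time}\label{ss:analysis}

\begin{lemma}\label{lem:canon}
A phase turns isomorphic states into isomorphic states, whichever good sequences
are chosen in Step 2.
\end{lemma}

\begin{proof}
Identify the two states by an isomorphism. Since $f$ is an invariant, both runs
produce the same list $\Delta_1,\ldots,\Delta_p$ and hence the same groups
$N_i$. Let $x^i$ and $y^i$ be their good sequences. Suppose that some element of
$\Gamma$ maps $x^j$ to $y^j$ for all $j<i$. It maps $x^i$ to a good sequence,
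which an element of $N_i$ takes to $y^i$. This second element fixes
$y^1,\ldots,y^{i-1}$ by the definition of $N_i$. By induction, some
$\gamma\in\Gamma$ maps $x^i$ to $y^i$ for all $i$. Steps 3 and 4 are defined in
terms of the state, the list and the chosen sequences only. So $\gamma$ is an
isomorphism between the resulting states.
\end{proof}

The defect of a family is taken with respect to the stabilizer of its parent.

\begin{lemma}\label{lem:mu}
In every state reached by the algorithm, $\mu\ge1$ on all nodes, and the defect
of every wide family is at most its value of $\mu$.
\end{lemma}

\begin{proof}
This holds initially. Suppose that it holds before a phase. In case (d),
Lemma \ref{lem:defect}(3) gives
\begin{equation}\label{eq:mu}
1\le\delta(\Gamma_{(x)},D)\le\delta(\Gamma,\Delta)/2\le\min(\mu,a)/2,
\end{equation}
so $\mu$ stays at least 1. Let $F$ be a wide family after the phase.

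If $F$ consists of old nodes, then it lies in an old family, which is also wide,
and it is an orbit of a subgroup of the group acting on that family. By
Lemma \ref{lem:defect}(1) the defect has not grown. If its value of $\mu$ has
changed, then $F$ is an orbit of a subgroup of $\Gamma_{(x)}$ on a set $D$ from
case (d), and we use \eqref{eq:mu}.

If $F$ consists of new nodes, then they come from one piece $\Delta$. This piece
is wide, since it has more members than $F$ and smaller ones. So the nodes were
inserted in case (b). We pass from $\Delta$ to $D$, then to the set of
$K$-orbits on $D$, and then to $F$. By parts 1, 2 and 1 of
Lemma \ref{lem:defect}, none of these steps increases the defect.
\end{proof}

By \emph{time $\tau$} we mean the state after $\tau$ phases; the state stays
unchanged once no piece is left. Nodes are never deleted and the group only
decreases, so a fixed node remains fixed. Put $T(\omega)=\lfloor\log\omega\rfloor-1$.

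\begin{lemma}\label{lem:time}
If $\Delta$ is a piece of weight $\omega$ at time $\tau$, then all its members
are fixed at time $\tau+T(\omega)$.
\end{lemma}

\begin{proof}
For $\mu\ge1$, the function $\rho(a,w,\mu)$ is at least 1, nondecreasing in $a$
and nonincreasing in $w$. By Lemma \ref{lem:mu} this applies to all pieces. In
particular $\omega\ge4$, and so $T:=T(\omega)\ge1$. We use induction on $T$ and,
for equal values of $T$, on the position of $\Delta$ in the list of Step 1. We
keep the notation of Step 3.

Let $U=\Delta\setminus D$, or $U=\Delta$ if there is no large orbit $D$. At time
$\tau+1$ the members of $U$ are still children of a fixed node, and they form
orbits of size at most $a/2$. Each such orbit consists of one fixed node or is a
piece of weight at most $\omega/4$. By induction, all members of $U$ are fixed
at time $\tau+T$. It remains to consider $D$.

\smallskip
{\it Case} (a). The pieces preceding $\Delta$ in the list have weight at most
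$\omega$. By induction, their members are fixed at time $\tau+T$. So are the
members of $U$. The group at that time is therefore contained in $K$, and $K$
fixes every member of $D$.

\smallskip
{\it Cases} (b) {\it and} (c). Let the inserted partition have $a_1\ge2$ classes
with $a_2\ge2$ members each, so that $a_1a_2\le a$. Put
\[
\rho_1=\rho(a_1,a_2w,\mu),\qquad \rho_2=\rho(a_2,w,\mu),\qquad
\omega_1=a_1^2\rho_1,\qquad \omega_2=a_2^2\rho_2 .
\]
Both $\rho_1$ and $\rho_2$ are at most $\rho(a,w,\mu)$. If neither equals 1, then
$a>w$ and
\[
\rho_1\rho_2\le\frac{a_1}{a_2w}\min(\mu,a)\cdot\frac{a_2^2}{w}
\le\frac aw\min(\mu,a)=\rho(a,w,\mu).
\]
Thus $\omega_1\omega_2\le\omega$ in any case, which implies
\begin{equation}\label{eq:sum}
1+T(\omega_1)+T(\omega_2)\le T .
\end{equation}
As $\omega_1,\omega_2\ge4$, both $T(\omega_1)$ and $T(\omega_2)$ are positive and
smaller than $T$.

At time $\tau+1$ the new nodes are children of a fixed node. Each of them is
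fixed or belongs to a piece of weight at most $\omega_1$. By induction, a new
node $A$ is first fixed at some time $\tau'$ with
$\tau+1\le\tau'\le\tau+1+T(\omega_1)$. Nodes are inserted only directly below
fixed nodes, and $\mu$ is changed only on children of fixed nodes. Hence at time
$\tau'$ the children of $A$ are still the $a_2$ members of its class, with their
old value of $\mu$. Each of them is fixed or belongs to a piece of weight at most
$\omega_2$. By induction they are all fixed at time $\tau'+T(\omega_2)$, which is
at most $\tau+T$ by \eqref{eq:sum}.

\smallskip
{\it Case} (d). The new value $\mu'=\min(\mu,a)/2$ is at least 1. At time
$\tau+1$, every member of $D$ is fixed or belongs to a piece of weight at most
$a^2\rho(a,w,\mu')=\omega/2$. Since $T(\omega/2)=T-1$, the induction hypothesis
finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The initial pieces correspond to the vertex orbits of size $a\ge2$ and have
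weight $a^4\le s^4$. By Lemma \ref{lem:time}, all vertices are fixed after at
most $4\log s$ phases. The group is then trivial and no piece is left.

By Lemma \ref{lem:canon}, isomorphic inputs lead to isomorphic final colored
graphs. An isomorphism between these preserves the values $f(G;\{v\})$, and
hence the output numbers. It is also an isomorphism between the inputs, because
colors have only been extended. So the renumbered inputs are equal, and the
labeling is canonical.

A phase has $O(1)$ rounds. Step 1 makes fewer than $2n$ queries. A piece with
parameters $a,w$ needs $O(a)$ queries in Step 2 and at most $aw$ in Step 3. The
members of all pieces are disjoint, so the products $aw$ sum to at most $n$.
Thus a phase makes $O(n)$ queries, as does the final numbering.

Finally, colors and hierarchies have polynomial size. The values of $\mu$ are
dyadic rationals with $O(\log n)$ bits, as they are halved at most once per
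phase. Between two rounds we only perform a constant number of comparisons,
counts, sorts, Boolean operations on sets and arithmetic operations on
$O(\log n)$-bit numbers, each in parallel over the data. Prefix sums pack the
queries into $O(n)$ slots. All this is in \tc0. A circuit simply contains
$\lceil4\log s\rceil$ phases, for a given bound $s$, and superfluous phases do
nothing.
\end{proof}

\section{Oblivious reductions}\label{s:lower}

A \emph{structure} on $V$ is an element $X$ of a set on which $\sym(V)$ acts.
Its \emph{copies} are its images $X^g$, and $\aut(X)$ is its stabilizer. Graphs,
hypergraphs and codes are examples. Every subgroup $\Gamma$ of $\sym(V)$ is the
automorphism group of a structure, namely of the coset $\Gamma$ in the action on
right cosets. Colored structures $(Y,c)$ and $(Y',c')$ are isomorphic if one
permutation takes $Y$ to $Y'$ and $c$ to $c'$.

An \emph{oblivious reduction for $X$} is a deterministic algorithm that, for an
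unknown copy $Y$ of $X$, submits colorings $c$ of $V$, receives the values
$f(Y,c)$, and outputs a permutation $\sigma$. For every complete invariant $f$ of
the colored copies of $X$, the structure $Y^\sigma$ must be independent of $Y$.
The algorithm may depend on $X$, and its computational power is unlimited.
Bounds on queries and rounds are worst-case bounds over $Y$ and $f$.

The algorithm of Section \ref{s:main} and its analysis never use the edges of the
graph. It is therefore an oblivious reduction for every structure, with the
bounds of Theorem \ref{thm:main}.

In both proofs below we answer queries by \emph{numbering}: an isomorphism type
that appears for the first time gets the least unused positive integer. Such
answers always extend to a complete invariant.

\begin{theorem}\label{thm:queries}
If an oblivious reduction for a structure $X$ on $n$ points makes at most
$q\ge1$ queries, then $(2q)^q\ge n!/|\aut(X)|$. In particular,
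$q\ge(1-o(1))n$ for graphs with no nontrivial automorphism.
\end{theorem}

\begin{proof}
Run the reduction on $X$ and then on a copy $Y$, using one numbering for both
runs. The outputs $\sigma$ and $\sigma'$ satisfy $X^\sigma=Y^{\sigma'}$. Since
$\sigma$ does not depend on $Y$, the answers in the second run determine $Y$.
These answers lie in $\{1,\ldots,2q\}$, so the second run has at most $(2q)^q$
possible courses. The number of copies is $n!/|\aut(X)|$.
\end{proof}

\begin{theorem}\label{thm:rounds}
Let $n$ and $s$ be powers of two with $2\le s\le n^{1/4}$. There is a structure
$X$ on $n$ points such that all orbits of $\aut(X)$ have size $s$, and every
oblivious reduction for $X$ with fewer than $\log s$ rounds makes at least
$n^{(\log n)/64}$ queries.
\end{theorem}

\begin{proof}
Put $d=\log s$, $h=\log n-3d$ and $m=h+2d$. Then $h\ge(\log n)/4$. Let
$R=\mathbb Z/2^d\mathbb Z$ and identify $V$ with $\{0,1\}^m\times R$. The
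additive group $P$ of all functions $g:\{0,1\}^m\to R$ acts on $V$ by
$(u,z)\mapsto(u,z+g(u))$. The monomials $e_I(u)=\prod_{i\in I}u_i$, for
$I\subseteq\{1,\ldots,m\}$, form a basis of $P$ over $R$. Under pointwise
multiplication, $e_Ie_{I'}=e_{I\cup I'}$. Define
\[
\Gamma=\langle\,2^je_I:\ j\ge0,\ |I|\le h+2j\,\rangle,
\qquad P_j=\Gamma+2^jP ,
\]
and let $X$ be a structure with $\aut(X)=\Gamma$. The orbits of $\Gamma$ have
size $s$ because $e_\emptyset\in\Gamma$. We have $P_0=P$. Also
$P_{d-1}\ne\Gamma$, because the monomial of degree $m$ has coefficient 0 in every
element of $\Gamma$.

For a coloring $c$, let $A_c$ be the sum of $\Gamma$ and the stabilizer of $c$ in
$P$. Put $M=2^{\binom{h+3}2}$.

\medskip\noindent
{\it Claim.} For all $c$ and $j\ge0$, either $P_{j+1}\subseteq A_c$ or
$|P_j:P_j\cap A_c|\ge M$.

\smallskip\noindent
{\it Proof of Claim.} The stabilizer of $c$ is a product of subgroups of $R$, one
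for each $u$, and these subgroups are ideals. So it is closed under
multiplication by any function in $P$. The group $\Gamma$ is closed under
multiplication by $2e_S$ whenever $|S|=2$. Hence so is $A_c$.

Suppose that $P_{j+1}\not\subseteq A_c$. Choose an inclusion-minimal $I$ with
$2^{j+1}e_I\notin A_c$. Then $|I|\ge h+3$. It suffices to show that the subset
sums of the elements $2^je_{I\setminus S}\in P_j$, where $S$ ranges over the
two-element subsets of $I$, are distinct modulo $A_c$. Otherwise
$\sum_S\epsilon_S2^je_{I\setminus S}\in A_c$ with all $\epsilon_S\in\{0,1,-1\}$
and some $\epsilon_{S_0}\ne0$. Multiplying by $2e_{S_0}$ gives
\[
\sum_S\epsilon_S2^{j+1}e_{(I\setminus S)\cup S_0}\in A_c .
\]
For $S\ne S_0$, the set $(I\setminus S)\cup S_0$ is a proper subset of $I$, so
the corresponding term lies in $A_c$. It follows that $2^{j+1}e_I\in A_c$, a
contradiction. This proves the claim.

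\medskip
Consider a reduction with at most $d-1$ rounds and at most $q$ queries. Choose
$g\in P$ uniformly at random. Run the reduction on $X$ and on $X^g$ side by side,
round by round, with one numbering. The two outputs determine $X^g$, that is,
the coset $g+\Gamma$.

Since $P$ is abelian, $\aut(X^g)=\Gamma$. So whether two queries of the same run
are isomorphic does not depend on $g$. The course of both runs is therefore
determined by the outcomes of at most $q^2$ \emph{tests} of the form
$(X,c)\cong(X^g,c')$. We assign a test to the round in which the later of its
two queries is asked. The test is positive exactly when an element of $g+\Gamma$
takes $c$ to $c'$. The set of such $g$ is empty or a coset of $A_c$. Call a test
of round $j+1$ \emph{sparse} if $P_{j+1}\not\subseteq A_c$. The outcome of any
other test of this round depends only on $g+P_{j+1}$.

Now consider a modified process that declares all sparse tests negative, and
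that stops without output if the outcomes so far occur in no real execution. By
induction, its course during the first $j$ rounds depends only on $g+P_j$. Given
this coset, the tests of round $j+1$ are determined, and by the claim each sparse
one is really positive with probability at most $1/M$. So with probability at
least $1-q^2/M$ the modified process agrees with the real one and finds
$g+\Gamma$. On the other hand, its output depends only on $g+P_{d-1}$, and so it
finds $g+\Gamma$ with probability at most $1/2$. Hence $q^2\ge M/2\ge2^{h^2/2}$,
which gives $q\ge2^{h^2/4}\ge n^{(\log n)/64}$.
\end{proof}

\begin{remark}\label{rem:graphs}
Theorem \ref{thm:rounds} cannot hold with a graph as $X$. One round of $n^2$
queries names the orbits on ordered pairs of vertices, and these names determine
adjacency. An algorithm of unlimited power can then canonize the matrix of names
by exhaustive search. The theorem says that a reduction with polynomially many
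coloring queries in $o(\log n)$ rounds has to use some property of graphs that
general structures lack.
\end{remark}

\section{Conclusion and open problems}\label{s:concl}

For every class of graphs, a complete invariant for its colored members yields a
canonical labeling in $O(\log n)$ rounds of $O(n)$ queries. Among deterministic
oblivious reductions for arbitrary structures, the number of rounds is optimal
up to a constant factor as long as the number of queries is polynomial.

A logarithmic gap remains in the number of queries. We do not know whether
$O(n)$ queries suffice, even with unrestricted adaptivity.

For graphs, Remark \ref{rem:graphs} leaves room for an efficient reduction with
$o(\log n)$ rounds. In particular, we leave open whether the loss of one level in
Corollary \ref{cor:depth} can be avoided, and whether a logspace invariant for
$C^*$ always gives a logspace canonical labeling.

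\end{document}
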